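# Among Admissible Radial Step-Sizes, Only the Dynamic One Always Lets the Clusters of SAMBA Settle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SAMBA of Sabach, Teboulle and Voldman treats clustering with smoothed Euclidean norms by alternating a nearest-center assignment with one gradient step. Its centers are known to converge. We determine when its clusters converge too, for both smoothings proposed by these authors and for every continuous radial step-size rule allowed by their descent condition. For each rule other than their dynamic one, we construct a run with four centers in $\mathbb R^3$ in which the centers converge, while points move to strictly closer centers infinitely often. For the Lipschitz rule, twelve points in the plane suffice. For a damped dynamic rule, the clusters can follow any prescribed binary sequence. The exception is real: with the dynamic rule, every run on every data-set makes only finitely many such moves, so under standard tie-breaking its clusters are eventually constant. No nondegeneracy assumption is needed.

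**Key words:** Clustering, alternating minimization, smoothing, Weiszfeld's method, finite identification, counterexamples.

## 1. Introduction

Given $a^1,\dots,a^m\in\mathbb R^n$, consider the clustering problem

$$\text{(CP-N)}\qquad \min_{x\in\mathbb R^{nk}}\ \sum_{i=1}^m\min_{1\le l\le k}\|x^l-a^i\|.$$

Classical methods, such as Cooper's location-allocation scheme [5], alternate between assigning the points and optimizing the centers exactly. They cannot return to a partition after improving on it, and so they terminate [12]. The algorithm SAMBA [11] smooths the norm and replaces the exact optimization by a single gradient step. A partition may then recur, and the termination argument is lost.

The convergence theory reflects this loss. The decrease of the objective controls only the motion of the centers, so [11] develops a weaker form of the methodology of [4]. The outcome, in [11, Theorems 4.2 and 5.1], is that the centers of a bounded run converge, and that their limit forms a critical point with every limit point of the assignments. Convergence of the assignments is not asserted, although they are the output of a clustering method.

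Later work on related schemes does not close this gap. Armacki et al. [1] prove that gradient clustering with a fixed step eventually uses only partitions that are optimal and stationary at the limiting centers; see [2] for a recent statement of this kind for a distributed variant. This allows endless switching among such partitions. Ding et al. [6] bound the gradient norms of a generalized Lloyd algorithm, which includes SAMBA with the Lipschitz step-size. Standard finite identification theorems, such as [8], need nondegeneracy. Here the difficulty is precisely the degenerate case, in which a data point has several nearest centers in the limit.

We show exactly how far the results of [11] on (CP-N) can be improved in this direction, within the class of continuous step-size rules that depend only on the distances from a center to its points. Both rules of [11] belong to this class. The *dynamic* rule was introduced there to obtain longer steps. It turns out to be the only admissible rule in the class for which, under standard tie-breaking, the clusters always converge.

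Section 2 states this result. Section 3 constructs a counterexample for every other rule. Section 4 proves that the dynamic rule has none, with one part of the proof postponed to the appendix. Our examples use symmetric data and specially chosen starting points. Our positive result gives no bound on the time of the last reassignment.

**Notation.** The constants $c,C>0$ do not depend on the iteration counter $t$ and may change from line to line. A sequence is *negligible* if it is $O(\theta^t)$ for some $\theta<1$, *flat* if it is $O(\theta^t)$ for every $\theta>0$, and *subexponential* if it is $O(\theta^t)$ for every $\theta>1$. We write "negl." for a negligible term. The product of a negligible and a subexponential sequence is negligible.

## 2. SAMBA with a Radial Step-Size

Fix $s>0$. The two smoothings of [11] have the form $d_s^i(u)=\varphi(\|u-a^i\|^2)$, where $\varphi$ is concave and strictly increasing. With $\psi:=2\varphi'$, they are as follows.

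- **Direct smoothing:** $\varphi(r)=\sqrt{r+s^2}$, so $\psi(r)=(r+s^2)^{-1/2}$.
- **Moreau smoothing:** $\varphi(r)=r/(2s)$ for $r\le s^2$ and $\varphi(r)=\sqrt r-s/2$ otherwise, so $\psi(r)=1/\max\{\sqrt r,s\}$.

**Definition 2.1.** An *admissible radial rule* is a continuous function $\lambda:[0,\infty)\to[0,\infty)$ satisfying the descent condition of [11, Definition 2.1]:

$$d_s^i(v)\le d_s^i(u)+\langle\nabla d_s^i(u),v-u\rangle+\tfrac12\lambda(\|u-a^i\|^2)\|v-u\|^2\qquad\forall\,u,v\in\mathbb R^n.\tag{2.1}$$

The rules considered in [11, Section 5] are the *Lipschitz rule* $\lambda\equiv1/s$ and the *dynamic rule* $\lambda=\psi$.

**Lemma 2.1.** *A continuous function $\lambda$ is admissible if and only if $\lambda\ge\psi$.*

*Proof.* For $\lambda=\psi$, (2.1) is the tangent inequality for the concave function $\varphi$. Conversely, taking $v=2a^i-u$ in (2.1) gives $r\lambda(r)\ge r\psi(r)$, where $r=\|u-a^i\|^2$. Continuity covers $r=0$. □

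We regard an assignment as a map $w:\{1,\dots,m\}\to\{1,\dots,k\}$.

> **SAMBA with the rule $\lambda$**
>
> Choose $x_0\in\mathbb R^{nk}$. For $t=0,1,\dots$:
>
> (1) Choose $w_t(i)\in\operatorname{argmin}_l\|x_t^l-a^i\|$ for every $i$.
>
> (2) For every nonempty cluster $l$, set
> $$x_{t+1}^l=x_t^l-\frac{\sum_{w_t(i)=l}\psi(\|x_t^l-a^i\|^2)\,(x_t^l-a^i)}{\sum_{w_t(i)=l}\lambda(\|x_t^l-a^i\|^2)}.\tag{2.2}$$

The center of an empty cluster stays in place. This is the effect of the safeguard in [11, Remark 3.1] when its threshold is small.

A *strict reassignment* occurs at time $t$ if, for some $i$,

$$\|x_{t+1}^{w_{t+1}(i)}-a^i\|<\|x_{t+1}^{w_t(i)}-a^i\|.$$

We call two ways of breaking ties *standard*. The first always takes the smallest index. The second keeps the current label when it is optimal, and otherwise takes the smallest index. Under either one, a run with finitely many strict reassignments has eventually constant assignments, because each label is eventually nonincreasing.

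**Theorem 2.1.** *Fix $s>0$, either smoothing, and an admissible radial rule $\lambda$.*

(a) *If $\lambda\ne\psi$, there are a data-set in $\mathbb R^3$ and four initial centers for which, under standard tie-breaking, the centers converge, no cluster is ever empty, and infinitely many strict reassignments occur.*

(b) *If $\lambda=\psi$, every run has finitely many strict reassignments, whatever the dimension, data, number of centers, starting point and tie-breaking. Under standard tie-breaking, $w_t$ is eventually constant and the whole sequence $(x_t,w_t)$ converges.*

## 3. Runs Whose Clusters Never Settle

All our examples have the same layout. The data contain the four *corners* $(\pm R,\pm R,0)$ of a square. The centers lie near the midpoints of its sides:

$$x^{1,2}=(\pm(R+u),0,h),\qquad x^{3,4}=(0,\pm(R+v),h),\tag{3.1}$$

where the offsets $u,v>0$ and the height $h\ge0$ are small. Each center also has its own *anchors*, which are data points that never change cluster.

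The squared distances from a corner to its two neighboring centers are $R^2+u^2+h^2$ and $R^2+v^2+h^2$. Hence the pair of centers with the smaller offset *wins* all four corners. If $u=v$, standard tie-breaking also gives all the corners to one pair. The anchors will be placed symmetrically, so that (2.2) preserves the form (3.1).

By Lemma 2.1, $\chi:=\lambda/\psi\ge1$. We distinguish whether or not $\chi$ is constant.

### 3.1. Rules that are not multiples of the dynamic rule

In this case, winning the corners can slow a center down.

**Proposition 3.1.** *If $\chi$ is not constant, then Theorem 2.1(a) holds with twelve data points.*

*Proof.* By continuity, there are $b,R>0$ with $1<\chi(b^2)<\chi(R^2)$. Take $h=0$ and the anchors $(\pm R,0,\pm b)$ and $(0,\pm R,\pm b)$. By (2.2), an offset $u$ is multiplied by

$$q_j(u)=1-\frac{\psi(b^2+u^2)+j\psi(R^2+u^2)}{\lambda(b^2+u^2)+j\lambda(R^2+u^2)},\tag{3.2}$$

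where $j=1$ for the winning pair and $j=0$ for the other pair. Our choice of $b$ and $R$ gives $0<q_0(0)<q_1(0)<1$. Small positive offsets therefore stay positive and tend to zero geometrically.

If there were only finitely many strict reassignments, one pair would eventually win forever. The ratio of its offset to the other offset would then tend to infinity. This is impossible, since the ratio is at most one for a winning pair. □

For the Lipschitz rule, the example fits in the plane and avoids ties.

**Corollary 3.1.** *Let $\lambda\equiv1/s$ and $b>s$. On the twelve points*

$$(\pm3b,\pm3b),\qquad(\pm3b,\pm b),\qquad(\pm b,\pm3b),$$

*there is a run with four convergent centers and no ties in which four points change cluster at every iteration.*

*Proof.* Take $R=3b$, and regard the last eight points as anchors. Formula (3.2) still holds, and again $0<q_0(0)<q_1(0)<1$. Moreover, $\log q_j(u)=\log q_j(0)+O(u^2)$.

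Put $\Delta=\log(q_1(0)/q_0(0))$ and $\delta_t=\log(v_t/u_t)$, and start with $\delta_0=\Delta/2$. As long as $\delta_t\neq0$,

$$\delta_{t+1}=\delta_t-\Delta\operatorname{sign}\delta_t+O(u_t^2+v_t^2).$$

The absolute errors sum to $O(u_0^2)$. For small $u_0$, induction gives $|\delta_t-(-1)^t\Delta/2|<\Delta/4$ for all $t$. □

### 3.2. Damped dynamic rules

It remains to treat $\lambda=\psi/\alpha$ with $0<\alpha<1$. Now the two factors in (3.2) coincide, and a different mechanism is needed. We use the height $h$ to drive the offsets, and then apply the covering argument familiar from horseshoes [13].

**Proposition 3.2.** *Let $\lambda=\psi/\alpha$ with $0<\alpha<1$. There is a data-set in $\mathbb R^3$ such that, for every binary sequence $(j_t)$, some run of the form (3.1) has convergent centers, no ties and no empty clusters, and its first pair wins at time $t$ exactly when $j_t=1$.*

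*Proof.* Choose an integer $p\ge1$ with $\mu:=(1-\alpha)^{2p}<(1-\alpha)/2$, and distinct numbers $r_0,\dots,r_p>s^2$. On $(s^2,\infty)$ we have $\psi'=-\psi^3/2$, so $\psi^{(\nu)}$ is a nonzero multiple of $\psi^{2\nu+1}$. Solving a Vandermonde system, we find $b_0,\dots,b_p$ with

$$\sum_i b_i\psi(r_i+y)=-gy^p+O(y^{p+1}),\qquad g>0.\tag{3.3}$$

Scale the $b_i$ so that $b_i^2<r_i$, and take $R>2\max_i\sqrt{r_i}$. The anchors are the points

$$\Big(R+b_i,\ \pm\sqrt{r_i-b_i^2},\ 0\Big)$$

and their images under quarter turns about the third axis. For small $u,v,h$, each anchor is strictly closest to its own center.

All data have third coordinate zero. Thus $y=h^2$ is multiplied by $(1-\alpha)^2$ at every step, whoever wins. With $j$ as in (3.2), an offset is updated by

$$u^+=(1-\alpha)u+\alpha\,\frac{\sum_i b_i\psi(r_i+y+u^2-2b_iu)}{\sum_i\psi(r_i+y+u^2-2b_iu)+j\psi(R^2+y+u^2)}.$$

Let $L_j$ be the denominator at $u=y=0$, and let $Q=-2\sum_i b_i^2\psi'(r_i)>0$. By (3.3),

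$$u^+=\Big(1-\alpha+\frac{\alpha Q}{L_j}\Big)u-\frac{\alpha g}{L_j}y^p+O(u^2+|u|y+y^{p+1}).$$

In the variable $Z=u/y^p$, this reads

$$Z^+=Z_j+k_j(Z-Z_j)+O(y),\tag{3.4}$$

uniformly for bounded $Z$, where

$$k_j=\frac{1-\alpha+\alpha Q/L_j}{\mu}>2,\qquad Z_j=\frac{\alpha g}{(1-\alpha-\mu)L_j+\alpha Q}.$$

Since $L_1>L_0$, we have $0<Z_1<Z_0$. Let $\bar Z=(Z_0+Z_1)/2$. For small $\delta\in(0,Z_1)$, put

$$I_1=[Z_1-\delta,\bar Z-\delta],\qquad I_0=[\bar Z+\delta,Z_0+\delta].$$

Because $k_j>2$, the affine part of (3.4) maps $I_j$ onto an interval containing $I_0\cup I_1$ in its interior. If $y_0>0$ is small, the image of $I_j$ under the true map (3.4) therefore contains $I_0\cup I_1$ at every time.

Apply the maps with indices $j_0,j_1,\dots$ in turn. The sets of initial values whose iterates lie in $I_{j_t}$ for all $t\le N$ are nonempty, compact and nested. Choose $u_0/y_0^p$ in their intersection. Choose $v_0$ in the same way for the sequence $(1-j_t)$.

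As $I_1$ lies strictly between $0$ and $I_0$, we get $0<u_t<v_t$ when $j_t=1$, and $0<v_t<u_t$ when $j_t=0$. The prescribed maps are therefore the ones that SAMBA applies. Finally, $u_t,v_t,h_t\to0$. □

Propositions 3.1 and 3.2 prove Theorem 2.1(a).

**Remark 3.1.** At $u=v=0$ in Corollary 3.1, either pair may take the corners without moving any center, whatever the rule. So some convention on ties is necessary in the last assertion of Theorem 2.1(b).

## 4. Convergence Analysis for the Dynamic Step-Size

Fix a run with $\lambda=\psi$. From now on, statements involving $t$ are meant for all sufficiently large $t$.

Let $W$ be the set of assignments used infinitely often, and fix $w^\circ\in W$. A *transition* is a pair $(w,w')$ that equals $(w_t,w_{t+1})$ infinitely often. The transitions make $W$ a strongly connected directed graph.

We first show that the weights in (2.2) have an asymptotic expansion to all orders, even if the assignments keep changing. This forces the gains from reassignment to be flat. We then show that they vanish.

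### 4.1. The iteration in terms of the weights

We use the familiar reweighted least squares form of Weiszfeld's step; see, e.g., [3]. Put

$$\rho_w(x)=\big(\|x^{w(i)}-a^i\|^2\big)_{i=1}^m,\qquad r_t=\rho_{w_t}(x_t),\qquad \omega_t=\big(\psi(r_{t,i})\big)_{i=1}^m.$$

For a positive vector $\omega$ and a nonempty cluster $l$ of $w$, define

$$L_w^l(\omega)=\sum_{w(i)=l}\omega_i,\qquad M_w^l(\omega)=\frac{\sum_{w(i)=l}\omega_ia^i}{L_w^l(\omega)},\qquad G_w(\omega)=\min_x\langle\omega,\rho_w(x)\rangle.$$

Below, the index $l$ runs over nonempty clusters only. The update (2.2) is $x_{t+1}^l=M^l_{w_t}(\omega_t)$. In particular, the run is bounded and its weights are bounded away from zero.

The function $G_w$ is concave and analytic. It satisfies $\nabla G_w(\omega)=\rho_w(M_w(\omega))$ and $G_w(\omega)=\langle\omega,\nabla G_w(\omega)\rangle$. We will also use the elementary identities

$$\langle\omega,\rho_w(x)\rangle=G_w(\omega)+\sum_lL_w^l(\omega)\|x^l-M_w^l(\omega)\|^2,\tag{4.1}$$

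$$L_w^l(\omega)\big(M_w^l(\omega)-M_w^l(\omega')\big)=\sum_{w(i)=l}(\omega_i-\omega_i')\big(a^i-M_w^l(\omega')\big).\tag{4.2}$$

The gains from reassignment form the vector

$$\varepsilon_t:=\nabla G_{w_t}(\omega_t)-r_{t+1}\ge0.$$

Our goal is to prove that $\varepsilon_t=0$ for all large $t$.

**Lemma 4.1 (Linear convergence).** *There are $x_*,r_*,\omega_*$ such that $x_t-x_*$, $r_t-r_*$ and $\omega_t-\omega_*$ are negligible. For every $w\in W$, we have $\rho_w(x_*)=r_*$ and $M_w^l(\omega_*)=x_*^l$.*

*Proof.* We claim that every nonempty partial sum $g$ of the $d_s^i$ satisfies

$$g(u)-\min g\le C\|\nabla g(u)\|^2\tag{4.3}$$

on bounded sets. For direct smoothing, $g$ is strongly convex on bounded sets, which gives (4.3).

For Moreau smoothing, let $v$ be a unit vector. On a bounded set, the second derivative of $g$ in the direction $v$, where it exists, is at least $c\sum_i\operatorname{dist}(a^i,u+\mathbb Rv)^2$. So $g$ is again strongly convex there, unless its points lie on a line.

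In that last case, let $u'$ be the projection of $u$ on the line. The normal component of $\nabla g(u)$ is $u-u'$ times the sum of the weights, so $\|u-u'\|\le C\|\nabla g(u)\|$. Since $\nabla g$ is Lipschitz and $\nabla g(u')$ is parallel to the line,

$$g(u)\le g(u')+C\|\nabla g(u)\|^2,\qquad\|\nabla g(u')\|\le C\|\nabla g(u)\|.$$

On the line, $g$ is convex, continuously differentiable and piecewise quadratic. There (4.3) is immediate near the interval of minimizers, and follows elsewhere by compactness. This proves the claim.

Let $F_t=\sum_i\varphi(r_{t,i})$, and let $F^w$ be the minimal cost of the fixed assignment $w$. By (2.1) and (4.3),

$$0\le F_t-F^{w_t}\le C\|x_{t+1}-x_t\|^2,\qquad c\|x_{t+1}-x_t\|^2\le F_t-F_{t+1}.$$

Hence $F^w=F_*:=\lim F_t$ for all $w\in W$, and $F_t-F_*\le C(F_t-F_{t+1})$. Thus $F_t-F_*$ and $x_{t+1}-x_t$ are negligible. The remaining assertions follow by passing to the limit along the times when $w_t=w$. □

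The next lemma rests on the fact that the dynamic step minimizes $\langle\omega_t,\rho_{w_t}(\cdot)\rangle$ exactly.

**Lemma 4.2.** *Write $w=w_t$ and $w'=w_{t+1}$. For every positive $\omega$,*

$$G_{w'}(\omega)\le G_w(\omega_t)+\langle\nabla G_w(\omega_t),\omega-\omega_t\rangle.\tag{4.4}$$

*Moreover,*

$$\|\varepsilon_t\|+\|\nabla G_{w'}(\omega_t)-\nabla G_w(\omega_t)\|^2\le C\big(G_w(\omega_t)-G_{w'}(\omega_t)\big).\tag{4.5}$$

*Proof.* We have $G_{w'}(\omega)\le\langle\omega,r_{t+1}\rangle\le\langle\omega,\nabla G_w(\omega_t)\rangle$, which is (4.4). Next, (4.1) gives

$$G_w(\omega_t)-G_{w'}(\omega_t)=\langle\omega_t,\varepsilon_t\rangle+\sum_lL^l_{w'}(\omega_t)\|x_{t+1}^l-M^l_{w'}(\omega_t)\|^2.$$

The last sum is at least $c\|r_{t+1}-\nabla G_{w'}(\omega_t)\|^2$. Since $\varepsilon_t$ is nonnegative and bounded, (4.5) follows. □

### 4.2. Expansion of the weights

The Moreau weight has a kink at $s^2$, so we sort the indices.

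- For direct smoothing, let $\mathcal I=\{1,\dots,m\}$, $\mathcal B=\emptyset$ and $\psi_0=\psi$.
- For Moreau smoothing, let $\psi_0(r)=r^{-1/2}$. Let $\mathcal I$ consist of the indices with $r_{t,i}>s^2$ for all large $t$. Let $\mathcal B$ consist of those for which both $r_{t,i}>s^2$ and $r_{t,i}\le s^2$ occur infinitely often.

Thus $\omega_{t,i}$ equals $\psi_0(r_{t,i})$ on $\mathcal I$, equals $\min\{\psi_0(r_{t,i}),1/s\}$ on $\mathcal B$, and equals $1/s$ elsewhere. For $i\in\mathcal I\cup\mathcal B$, the function $\psi_0$ is analytic near $r_{*,i}$, and $\kappa_i:=-\psi_0'(r_{*,i})>0$.

Let $D:\mathbb R^{\mathcal I\cup\mathcal B}\to\mathbb R^m$ multiply coordinate $i$ by $\sqrt{\kappa_i}$ and fill the remaining coordinates with zeros. Put

$$A_w=-D^T\nabla^2G_w(\omega_*)D.$$

Let $\Lambda$ consist of $1$ and all finite products of eigenvalues in $(0,1)$ of the $\mathcal I\times\mathcal I$ blocks of the matrices $A_w$, $w\in W$. For every $\delta>0$, the set $\Lambda\cap[\delta,1]$ is finite.

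**Definition 4.1.** An *exponential polynomial* is a finite sum $\sum_{\mu\in\Lambda}P_\mu(t)\mu^t$ with polynomial coefficients $P_\mu$. A sequence is *expandable* if, for every $\delta>0$, it differs from some exponential polynomial by $O(\delta^t)$.

Two properties follow from the definition and Taylor's formula.

**(E1)** Sums and shifts of expandable sequences are expandable. If $u_t$ is expandable and convergent, and $g$ is analytic near its limit, then $g(u_t)$ is expandable.

**(E2)** A real expandable sequence is either flat or asymptotic to $bt^j\mu^t$ for some $b\ne0$. In particular, its ratio to any sequence $t^{j'}\nu^t$ with $\nu>0$ has a limit in $[-\infty,\infty]$.

A *reference curve* is an exponential polynomial $X(t)\to\omega_*$ with $X_i\equiv1/s$ for $i\notin\mathcal I$. Given one, write

$$\omega_t=X(t)+De_t.$$

Then $e_t$ lies in the cone $K=\{e: e_i\le0\text{ for }i\in\mathcal B\}$. We denote the projection on $K$ by $\Pi$. The *rate* of $X$ is $\limsup_t\|e_t\|^{1/t}$. It is less than one by Lemma 4.1.

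Set $Y_i(t)=\psi_0^{-1}(X_i(t+1))$ on $\mathcal I\cup\mathcal B$, and $Y_i(t)=0$ elsewhere. Define

$$f_w(t,e)=G_{w^\circ}(X(t))-G_w(X(t)+De)+\langle Y(t),De\rangle.$$

By (E1), the sequences $c_w(t):=f_w(t,0)$ and $\beta_w(t):=\nabla f_w(t,0)$ are expandable, and $c_{w^\circ}=0$. For some $\theta<1$,

$$\nabla^2f_w(t,e)=A_w+O(\theta^t+\|e\|).\tag{4.6}$$

The mean value theorem for $\psi_0$ gives

$$e_{t+1,i}=(1+\text{negl.})\,(\Pi p_t)_i,\qquad p_t:=D^T(Y(t)-r_{t+1})=\nabla f_{w_t}(t,e_t)+D^T\varepsilon_t.\tag{4.7}$$

**Lemma 4.3.** *Let $\sigma_t=t^j\mu^t$, where $j\ge0$ and $0<\mu<1$. If $e_t=o(\sigma_t)$, then for every $w\in W$,*

$$c_w(t)=o(\sigma_t^2),\qquad\beta_w(t)=o(\sigma_t),\qquad\varepsilon_t=o(\sigma_t^2).$$

*Proof.* Expand (4.5) around $X(t)$, and absorb the term $\|\beta_{w'}-\beta_w\|\,\|e_t\|$ by Young's inequality. Whenever $(w_t,w_{t+1})=(w,w')$, we obtain

$$\|\varepsilon_t\|+\|\beta_{w'}(t)-\beta_w(t)\|^2\le C_1\big(c_{w'}(t)-c_w(t)\big)+C_2\|e_t\|^2,\tag{4.8}$$

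with constants $C_1,C_2>0$. By (E2), the limit of $(c_{w'}-c_w)/\sigma_t^2$ exists, and (4.8) shows that it is nonnegative for every transition. Every transition lies on a cycle, along which these differences sum to zero. So all these limits are zero, and $c_w=o(\sigma_t^2)$.

Now (4.8) gives $\varepsilon_t=o(\sigma_t^2)$. It also gives $\beta_{w'}-\beta_w=o(\sigma_t)$ along the times of the transition, and hence along all times by (E2).

Finally, fix $i\in\mathcal I\cup\mathcal B$. There are infinitely many $t$ with $(\Pi p_t)_i=p_{t,i}$. Along these times, (4.7) gives $\beta_{w_t,i}(t)=o(\sigma_t)$. By (E2), $\beta_{w,i}=o(\sigma_t)$ for one $w\in W$, and therefore for all of them. □

The following result is the core of the analysis. Its proof is given in the appendix.

**Theorem 4.1.** *If a reference curve has rate $\mu\in(0,1)$, then $\mu\in\Lambda$, and there is a reference curve of strictly smaller rate.*

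**Corollary 4.1.** *For all $w\in W$ and $i\in\mathcal B$, the sequences $\nabla G_w(\omega_t)-r_{t+1}$ and $r_{t,i}-s^2$ are flat.*

*Proof.* Start from $X\equiv\omega_*$ and apply Theorem 4.1 repeatedly. As $\Lambda\cap[\delta,1]$ is finite, we obtain arbitrarily small rates. Hence $\omega_t$ is expandable.

For a transition $(w,w')$, the expandable sequence $G_w(\omega_t)-G_{w'}(\omega_t)$ is nonnegative infinitely often, by (4.5). It is therefore flat or has a positive leading term. Summing around a cycle excludes the second possibility.

By (4.5) and (E2), $\varepsilon_t$ and all the differences $\nabla G_w(\omega_t)-\nabla G_{w'}(\omega_t)$ are flat. This proves the first assertion and shows that $r_t$ is expandable. For $i\in\mathcal B$, the sequence $r_{t,i}-s^2$ is neither eventually positive nor eventually negative, so it is flat by (E2). □

### 4.3. Convergence of the clusters

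Let $\Psi(r)_i=\psi_0(r_i)$ for $i\in\mathcal I$, and $\Psi(r)_i=1/s$ otherwise. This map is analytic near $r_*$, and $\Psi(r_t)-\omega_t$ is flat by Corollary 4.1. For $w\in W$, put

$$P_w^l=\operatorname{span}\{a^i-x_*^l:\ w(i)=l,\ i\in\mathcal I\}.$$

Taking $\omega'=\omega_*$ in (4.2) shows that

$$M_w^l(\Psi(r))\in x_*^l+P_w^l.\tag{4.9}$$

We next construct a nearby orbit on which the relations of Corollary 4.1 hold exactly.

**Lemma 4.4.** *There is a sequence $\bar r_t$ such that $\bar r_t-r_t$ is flat and, with $\bar\omega_t=\Psi(\bar r_t)$,*

$$\nabla G_w(\bar\omega_t)=\bar r_{t+1}\quad(w\in W),\qquad\bar r_{t,i}=s^2\quad(i\in\mathcal B).\tag{4.10}$$

*Proof.* Consider $T=M_{w^\circ}\circ\Psi\circ\rho_{w^\circ}$ on the affine space $\prod_l(x_*^l+P^l_{w^\circ})$. By (4.9), $T$ takes its values in this space, and it fixes $x_*$. By (4.2), the $l$-th block of its derivative at $x_*$ is

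$$\frac2{L_{w^\circ}^l(\omega_*)}\sum_{w^\circ(i)=l,\ i\in\mathcal I}\kappa_i(a^i-x_*^l)(a^i-x_*^l)^T.$$

This matrix is positive definite on $P^l_{w^\circ}$. Thus $T$ has an analytic local inverse $S$, with some Lipschitz constant $\ell\ge1$.

Put $u_t=M_{w^\circ}(\Psi(r_{t-1}))$. By Corollary 4.1, $\rho_{w^\circ}(u_t)-r_t$ is flat. Hence so are $T(u_t)-u_{t+1}$, the numbers $\delta_t:=\|S(u_{t+1})-u_t\|$, and the sums $\sum_{N\ge0}\ell^N\delta_{t+N}$. By induction on $N$, for all large $t$ the points $S^N(u_{t+N})$ remain in the domain of $S$ and satisfy

$$\|S^{N+1}(u_{t+N+1})-S^N(u_{t+N})\|\le\ell^N\delta_{t+N}.$$

Their limits $y_t$ satisfy $y_{t+1}=T(y_t)$, and $y_t-u_t$ is flat. Set $\bar r_t=\rho_{w^\circ}(y_t)$. Then $\bar r_t-r_t$ is flat.

Each coordinate of the difference between the two sides of an equation in (4.10) is flat, and has the form $g(y_t)$ with $g$ analytic. It remains to show that such a sequence is eventually zero.

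The ring of germs of real analytic functions at a point is Noetherian [10]. So there are $N\ge1$ and analytic germs $g_j$ such that

$$g\circ S^N=\sum_{j=0}^{N-1}g_j\cdot(g\circ S^j).$$

Evaluate this at $y_{t+N}$. The numbers $b_t=\max_{0\le j<N}|g(y_{t+j})|$ then satisfy $b_t\le Cb_{t+1}$. A flat nonnegative sequence with this property is eventually zero. □

*Proof of Theorem 2.1(b).* Define

$$\xi_t^l=x_t^l-M^l_{w_{t-1}}(\bar\omega_{t-1}),\qquad\tilde\xi_t^l=x_t^l-M^l_{w_t}(\bar\omega_{t-1}),\qquad\eta_t=\omega_t-\bar\omega_t.$$

Here $l$ runs over the nonempty clusters of $w_{t-1}$ and of $w_t$, respectively. The sequence $\xi_t$ is flat. We will show that $\|\xi_{t+1}\|\ge c\|\xi_t\|$.

By (4.10), $G_w(\bar\omega_{t-1})=\langle\bar\omega_{t-1},\bar r_t\rangle$ for every $w\in W$. Apply (4.1) at $(\bar\omega_{t-1},x_t)$ for $w_{t-1}$ and for $w_t$, and subtract. This gives

$$\|\varepsilon_{t-1}\|+\|\tilde\xi_t\|^2\le C\|\xi_t\|^2.\tag{4.11}$$

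With $l=w_{t-1}(i)$ and $l'=w_t(i)$, relations (4.10) and (4.11) yield

$$\begin{aligned}r_{t,i}-\bar r_{t,i}&=2\langle x_*^l-a^i,\xi_t^l\rangle+o(\|\xi_t\|)\\&=2\langle x_*^{l'}-a^i,\tilde\xi_t^{l'}\rangle+o(\|\xi_t\|).\end{aligned}\tag{4.12}$$

Also,

$$\eta_{t,i}=\begin{cases}-(\kappa_i+o(1))(r_{t,i}-\bar r_{t,i}),&i\in\mathcal I,\\-(\kappa_i+o(1))(r_{t,i}-\bar r_{t,i})_+,&i\in\mathcal B,\\0,&\text{otherwise.}\end{cases}\tag{4.13}$$

Write $w=w_{t-1}$. By (4.2), (4.9) and the signs of $\eta_{t-1}$, the vector $\xi_t^l$ belongs to the finitely generated, hence closed, cone

$$P_w^l+\operatorname{cone}\{x_*^l-a^i:\ w(i)=l,\ i\in\mathcal B\}.$$

On this cone, consider the positively homogeneous function

$$\xi\mapsto\sum_{w(i)=l,\ i\in\mathcal I}|\langle x_*^l-a^i,\xi\rangle|+\sum_{w(i)=l,\ i\in\mathcal B}\langle x_*^l-a^i,\xi\rangle_+.$$

If it vanishes at $\xi$, then $\xi$ has nonpositive inner product with every generator, and so $\xi=0$. By compactness, the function is at least $c\|\xi\|$. The first line of (4.12) and (4.13) now give

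$$\|\eta_t\|\ge c\|\xi_t\|.\tag{4.14}$$

Next, use (4.2) for $w_t$, followed by the second line of (4.12), (4.13) and (4.14):

$$\sum_lL^l_{w_t}(\omega_t)\langle\xi_{t+1}^l,\tilde\xi_t^l\rangle=-\tfrac12\langle\eta_t,r_t-\bar r_t\rangle+o(\|\eta_t\|\|\xi_t\|)\ge c\|\eta_t\|^2.$$

By (4.11), the left-hand side is at most $C\|\xi_{t+1}\|\|\xi_t\|$. Using (4.14) again, we obtain $\|\xi_{t+1}\|\ge c\|\xi_t\|$.

Since $\xi_t$ is flat, it is eventually zero. By (4.11), so is $\varepsilon_t$, and there are only finitely many strict reassignments. Under standard tie-breaking, $w_t$ is therefore eventually constant, and Lemma 4.1 completes the proof. □

## 5. Appendix: Proof of Theorem 4.1

We remove the terms $t^j\mu^t$ from $e_t$ one at a time. Term-by-term expansions of this kind are classical for smooth systems; see, e.g., [7]. Here the linearized map changes with the assignment, so we use a rescaled energy in place of a spectral decomposition. Rescaled energies also drive the proof of Thom's gradient conjecture [9].

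### 5.1. The rescaled iteration

Let $X$ be any reference curve for which $\mu^{-t}e_t$ is subexponential. Apply Lemma 4.3 with $\sigma_t=\nu^t$ for all $\nu\in(\mu,1)$. It shows that $\mu^{-t}\varepsilon_t$ is negligible, and that there are polynomials $\hat\beta_w,\hat c_w$ with

$$\mu^{-t}\beta_w(t)=\hat\beta_w(t)+\text{negl.},\qquad\mu^{-2t}c_w(t)=\hat c_w(t)+\text{negl.}$$

For an integer $j\ge0$, say that $X$ has *order at most $j$* if $\deg\hat\beta_w\le j$ and $\deg\hat c_w\le2j$ for all $w\in W$. In that case, put

$$\sigma_t=t^j\mu^t,\qquad z_t=e_t/\sigma_t,\qquad\tau=1/t,\qquad\gamma=\sigma_{t+1}/\sigma_t=\mu(1+\tau)^j,$$

and define

$$q_w(\tau,z)=\tfrac12\langle z,A_wz\rangle+t^{-j}\langle\hat\beta_w(t),z\rangle+t^{-2j}\hat c_w(t),\qquad U_w(\tau,z)=\tfrac\gamma2\|z\|^2-q_w(\tau,z).$$

These functions are polynomial in $\tau$ and quadratic in $z$. We write $U_w=U_w^0+\tau U_w^1+\cdots$, and note that

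$$U_w^1(z)=\tfrac{j\mu}2\|z\|^2+\text{an affine function of }z.\tag{5.1}$$

By (4.6), the functions $\sigma_t^{-2}f_w(t,\sigma_tz)$ and $q_w(\tau,z)$ differ by a negligible term along any subexponential sequence of arguments. The same holds for their gradients. Thus (4.7) and (4.4) become

$$\gamma z_{t+1}=\Pi g_t,\qquad g_t=\nabla q_{w_t}(\tau,z_t)+\text{negl.},\tag{5.2}$$

$$q_{w_{t+1}}(\tau,z_{t+1})\ge q_{w_t}(\tau,z_t)+\langle g_t,z_{t+1}-z_t\rangle+\text{negl.}$$

The point $z_{t+1}$ minimizes $\frac\gamma2\|z\|^2-\langle g_t,z\rangle$ over $K$. Let $h_t$ be the decrease of this function from $z_t$ to $z_{t+1}$. Then

$$h_t\ge\tfrac\gamma2\|z_{t+1}-z_t\|^2,\qquad U_{w_{t+1}}(\tau,z_{t+1})\le U_{w_t}(\tau,z_t)-h_t+\text{negl.}\tag{5.3}$$

Let $V_t$ be the subspace of vectors that vanish at every $i\in\mathcal B$ with $z_{t+1,i}=0$. Denote by $\nabla_{V_t}$ the component of the gradient in $V_t$. Since $q_w$ is quadratic, (5.2) gives

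$$\begin{aligned}\nabla_{V_t}U_{w_t}(\tau,z_{t+1})&=O(\sqrt{h_t})+\text{negl.},\\U_{w_t}(\tau,z_{t+1})-U_{w_t}(\tau,z_t)&=O(h_t)+\text{negl.}\end{aligned}\tag{5.4}$$

With $\zeta_t=\tau(1+\|z_t\|)$ and $v_t=U^0_{w_t}(z_t)$, it follows that

$$\nabla_{V_t}U^0_{w_t}(z_{t+1})=O(\sqrt{h_t}+\zeta_t),\qquad U^0_{w_t}(z_{t+1})-v_t=O(h_t+\zeta_t^2).\tag{5.5}$$

A *mode* is a pair $\pi=(w,V)$ that equals $(w_t,V_t)$ infinitely often. There are finitely many modes. Call $\pi$ *critical* if the quadratic $U_w^0|_V$ has a critical point. Its critical points then form an affine space $N_\pi$, on which it has a constant value $v_\pi$.

At the times of a critical mode, (5.5) gives

$$\operatorname{dist}(z_{t+1},N_\pi)=O(\sqrt{h_t}+\zeta_t),\qquad v_t-v_\pi=O(h_t+\zeta_t^2).\tag{5.6}$$

For a noncritical mode, diagonalizing the quadratic shows that, for all $z\in V$,

$$\|\nabla_VU_w^0(z)\|\ge c,\qquad|U_w^0(z)|\le C\big(\|\nabla_VU_w^0(z)\|^2+\|z\|\big).\tag{5.7}$$

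We say that $X$ has *property $(\mathrm R_j)$* if it has order at most $j$, all modes are critical, and all the values $v_\pi$ are equal.

### 5.2. Two convergence lemmas

**Lemma 5.1.** *If $X$ has order at most $j$ and $z_t=o(t)$, then $(\mathrm R_j)$ holds and $v_t$ tends to the common critical value.*

*Proof.* Here $\zeta_t\to0$. We have

$$U_w(\tau,z)=U_w^0(z)+\tfrac{\gamma-\mu}2\|z\|^2+O(\tau(1+\|z\|)),$$

and $(\gamma-\mu)(\|z_{t+1}\|^2-\|z_t\|^2)=o(\sqrt{h_t})$. Hence (5.3) implies

$$v_{t+1}\le v_t-\tfrac12h_t+o(1).\tag{5.8}$$

Let $J$ be a closed interval, possibly unbounded, that contains none of the values $v_\pi$. By (5.5)–(5.7), $h_t$ is bounded away from zero when $v_t\in J$. At those times, $v_{t+1}\le v_t-c$.

Upward jumps of $v_t$ tend to zero. So $v_t$ can cross such an interval of positive length from below only finitely often, and it cannot tend to $+\infty$. It therefore has a limit in $[-\infty,\infty)$.

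Suppose that the limit is $-\infty$. Then $v_t\le-ct$ by the same observation. In every mode, (5.5)–(5.7) give $|v_t|\le Ch_t+o(t)$, so $h_t\ge c|v_t|$. By (5.8), $|v_t|$ grows geometrically. This contradicts $z_t=o(t)$.

The limit is thus finite, and (5.8) gives $h_t\to0$. By (5.5) and (5.7), every mode is critical. By (5.6), every $v_\pi$ equals $\lim v_t$. □

**Lemma 5.2.** *Suppose that $(\mathrm R_j)$ holds with $j\ge1$. Then $z_t$ converges to some $z_*$, and neither $U_w^0(z_*)$ nor $U_w^1(z_*)$ depends on $w\in W$.*

*Proof.* Subtract the common critical value from all the $U_w$, and define

$$E_t=(t-1)\,U_{w_t}\!\Big(\frac1{t-1},z_t\Big).$$

Then $tU_{w_t}(\tau,z_t)-E_t=v_t+O(\zeta_t^2)$. By (5.3) and (5.6),

$$E_{t+1}\le E_t-th_t+O(h_t+\zeta_t^2),\tag{5.9}$$

$$E_t=U^1_{w_t}(z_t)+O\big(th_t+\tau(1+\|z_t\|)^2\big).\tag{5.10}$$

By (5.1), each $U_w^1$ is strongly convex. So, for a suitable constant $C_0$, the sequence $\hat E_t=E_t+C_0$ satisfies

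$$c(1+\|z_t\|)^2\le\hat E_t+Cth_t.\tag{5.11}$$

Using this bound for $\zeta_t^2$ in (5.9), we find

$$\hat E_{t+1}\le(1+C_1\tau^2)\hat E_t-\tfrac12th_t.\tag{5.12}$$

If $\hat E_t<0$ at some sufficiently large time, then (5.11) gives $th_t\ge|\hat E_t|/C$. By (5.12), $-\hat E_t$ would grow geometrically from then on. This is impossible, because $z_t$ is subexponential.

Hence $\hat E_t\ge0$. Since $\sum\tau^2<\infty$, (5.12) shows that $\hat E_t$ converges and

$$\sum_t th_t<\infty.\tag{5.13}$$

By (5.11), $z_t$ is bounded.

Let $z_\pi$ be the unique minimizer of $U_w^1$ on $N_\pi$, and let $\mathcal Z$ be the finite set of these points. Consider a time of mode $\pi=(w,V)$ and a unit vector $u$ parallel to $N_\pi$. We have $\langle\nabla U_w^0(z),u\rangle=0$ for all $z\in V$, so (5.4) gives

$$\langle\nabla U_w^1(z_{t+1}),u\rangle=O(t\sqrt{h_t}+\tau).$$

Together with (5.6) and strong convexity, this yields

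$$\operatorname{dist}(z_t,\mathcal Z)\le C(t\sqrt{h_t}+\tau).\tag{5.14}$$

By (5.13), $\liminf t\sqrt{h_t}=0$. So $z_t$ has a limit point $z_*\in\mathcal Z$.

Fix a small $\delta>0$. When $\operatorname{dist}(z_t,\mathcal Z)\ge\delta$, (5.14) gives $t\sqrt{h_t}\ge c\delta$, and then $\|z_{t+1}-z_t\|\le Cth_t/\delta$. These steps have finite total length by (5.13), and all steps tend to zero. The sequence can therefore cross the annulus $\delta\le\|z-z_*\|\le2\delta$ only finitely often. It follows that $z_t\to z_*$.

Finally, (5.6) gives $U_w^0(z_*)=0$, and (5.10) gives $U_w^1(z_*)=\lim E_t$, for every $w\in W$. □

### 5.3. Completion of the proof

We first check that a limit $z_t\to z_*$ can always be absorbed into the reference curve. For $i\in\mathcal B$, we have $z_{t,i}=0$ infinitely often, so $z_*$ is supported on $\mathcal I$.

If $\mu\notin\Lambda$, then all the $\hat\beta_w$ vanish, and (5.2) gives $\mu z_*=\Pi A_wz_*$ for $w\in W$. Since $\mu$ is then not an eigenvalue of the $\mathcal I\times\mathcal I$ block of $A_w$, we get $z_*=0$. Thus, whether or not $\mu\in\Lambda$,

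$$X'(t)=X(t)+\sigma_tDz_*\tag{5.15}$$

is a reference curve. Its error is $e_t'=\sigma_t(z_t-z_*)=o(\sigma_t)$.

Now start with the given curve of rate $\mu$. Choose $j\ge1$ with $\deg\hat\beta_w<j$ and $\deg\hat c_w<2j$ for all $w$. Every $U_w^0$ is then a homogeneous quadratic, so $(\mathrm R_j)$ holds.

Suppose that $(\mathrm R_j)$ holds with $j\ge1$. Apply Lemma 5.2 and pass to the curve (5.15). Its constant terms are

$$c_w'(t)=f_w(t,\sigma_tz_*)-f_{w^\circ}(t,\sigma_tz_*)=\sigma_t^2\big(U_{w^\circ}(\tau,z_*)-U_w(\tau,z_*)+\text{negl.}\big)=O(\tau^2\sigma_t^2).$$

Lemma 4.3 gives $\beta_w'=o(\sigma_t)$. Hence $X'$ has order at most $j-1$. At that order, its rescaled error is $o(t)$. By Lemma 5.1, $X'$ has property $(\mathrm R_{j-1})$.

After finitely many such steps we reach $(\mathrm R_0)$, with $v_t$ tending to the common critical value $v_*$. For $j=0$, the functions $U_w$ do not depend on $\tau$. So (5.3) and (5.4) give

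$$\sum_{t'\ge t}h_{t'}\le v_t-v_*+\text{negl.}\le Ch_t+\text{negl.}$$

The tails $\Sigma_t=\sum_{t'\ge t}h_{t'}$ therefore satisfy $\Sigma_{t+1}\le(1-1/C)\Sigma_t+\text{negl.}$, and are negligible. By (5.3), $z_t$ converges to some $z_*$ with negligible error. A last correction (5.15) gives a reference curve of rate less than $\mu$.

If $\mu\notin\Lambda$, all the corrections were zero. The original curve would then have rate less than $\mu$, a contradiction. Hence $\mu\in\Lambda$. □
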